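# A short proof that nonconvex relaxation is exact for sparse optimization over a finite union of polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse optimization problems are often treated by replacing the $\ell_0$-norm with a concave function that depends on a parameter $p$. For partially sparse optimization over a finite union of polytopes, You, Huang and Wang (2019) showed that, when $p$ is small enough, every optimal solution of such a relaxation solves the original problem. In this paper, we prove their theorem in two paragraphs, directly from the definition of concavity. The proof uses no vertices, no convex hulls and no theorem on polytopes. It also shows that the relaxing function need not be strictly concave or monotone, and that the feasible set need not be bounded. We apply the argument to several subclasses of the problem and illustrate it by an example.

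**Keywords** Sparse optimization · Nonconvex relaxation · Concave minimization · Sign pattern

**Mathematics Subject Classification** 90C26 · 90C30

## 1 Introduction

A basic task in compressive sensing is to find a solution of a linear system with as few nonzero entries as possible. This task is NP-hard (Natarajan 1995), and it is common to replace the $\ell_0$-norm by a concave approximation such as $\sum_j |x_j|^p$. One then asks whether the solutions of the relaxation are sparsest solutions.

Positive answers for small parameters have been given for polyhedra (Rinaldi et al. 2010; Fung and Mangasarian 2011; Le Thi et al. 2015), linear equations (Peng et al. 2015) and phaseless equations (You et al. 2017). Some of these results concern one optimal solution of the relaxation, and others concern all of them. You et al. (2019, Theorem 3.6) proved the statement for all optimal solutions, for a whole class of concave functions, over any finite union of polytopes, with sparsity required of only one block of variables.

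The usual method locates optimal solutions among finitely many vertices and then lets $p\downarrow0$. The shortest version we know is that of Yang et al. (2022, Lemma 2.2, Proposition 2.1 and Theorem 2.2), which treats $\ell_p$-minimization over a polyhedron. There, strict concavity makes every minimizer a vertex of the part of the polyhedron lying in some orthant. In the partially sparse problem the objective is not strictly concave, and minimizers need not be vertices. You et al. (2019) therefore treat the vertex solutions first, in five theorems, and then represent the other points as convex combinations of vertices.

In this paper, we avoid locating the optimal solutions. We sort the feasible points by the signs of the constraint functions, and show that one arbitrarily chosen point that is not sparsest rules out its whole class. Both ingredients have precedents. Passing to the limit on a finite set is common to the works above; see in particular Rinaldi et al. (2010) and Le Thi et al. (2015, Theorem 1(iii)). Prolonging a segment beyond a minimizer is the classical way to show that a concave function with a relative interior minimizer is constant (Rockafellar 1970, Theorem 32.1). Our contribution is to combine the two so that the vertex theory can be dropped. No cited result is used in the proof.

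Section 2 fixes the problem and the assumptions, and Sect. 3 contains the proof. Subclasses and an example are discussed in Sect. 4, and Sect. 5 concludes.

Throughout, $\|\mathbf y\|_0$ is the number of nonzero entries of $\mathbf y$, $[n]=\{1,\dots,n\}$, and $\mathbf z_J$ is the subvector of $\mathbf z$ indexed by $J$. Inequalities, absolute values and the function $\operatorname{sign}$, with values in $\{-1,0,1\}$, act on vectors entry by entry. A polyhedron is the solution set of finitely many nonstrict affine inequalities.

## 2 Preliminaries

Let $\mathbb P_i$, $i\in\mathcal I$, be finitely many polyhedra in $\mathbb R^{n_1}\times\mathbb R^{n_2}$, and let $\mathbf l\le\mathbf u$ be vectors in $\mathbb R^{n_1}$. Write $\mathbf z=(\mathbf x,\mathbf y)$ and

$$
\mathbb T_i:=\{\mathbf z\in\mathbb P_i \mid \mathbf l\le\mathbf x\le\mathbf u,\ \mathbf 0\le\mathbf y\le\mathbf 1\},\qquad \mathbb T:=\bigcup_{i\in\mathcal I}\mathbb T_i .
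$$

We assume that $\mathbb T$ is nonempty. The partially sparse optimization problem is

$$
\min\ F_0(\mathbf z):=\|\mathbf y\|_0\quad\text{s.t.}\quad \mathbf z\in\mathbb T, \tag{1}
$$

and its relaxation with parameter $p\in(0,1]$ is

$$
\min\ F_p(\mathbf z):=\sum_{j=1}^{n_2}f(y_j;p)\quad\text{s.t.}\quad \mathbf z\in\mathbb T. \tag{2}
$$

We assume only that the real-valued function $f$ satisfies

$$
f(\cdot\,;p)\ \text{is concave on }[0,\infty),\qquad \lim_{p\downarrow0}f(t;p)=\operatorname{sign}(t)\quad\text{for all }t\ge0. \tag{3}
$$

**Remark 2.1** Conditions (C1)–(C3) of You et al. (2019) imply (3). Thus every function they admit is covered, including $t^p$, $t/(t+p)$ and $1-e^{-t/p}$.

Summing (3) over the entries of $\mathbf y$ gives two properties:

(A) for every $p\in(0,1]$, the function $F_p$ is concave on each $\mathbb T_i$;

(B) for every $\mathbf z\in\mathbb T$, we have $F_p(\mathbf z)\to F_0(\mathbf z)$ as $p\downarrow0$.

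**Definition 2.1** List the affine inequalities that define the sets $\mathbb T_i$, for all $i$ together, as $g_1\ge0,\dots,g_m\ge0$. The *pattern* of a point $\mathbf z$ is the vector $\operatorname{sign}(g_1(\mathbf z),\dots,g_m(\mathbf z))$.

There are at most $3^m$ patterns. Points with the same pattern satisfy the same inequalities, so they belong to the same sets $\mathbb T_i$.

## 3 Relationship between the solution sets of problems (1) and (2)

By Remark 2.1, the following statement contains Theorem 3.6 of You et al. (2019).

**Theorem 3.1** *Suppose that $f$ satisfies (3). Then there is $p^*\in(0,1]$ such that, whenever $0<p<p^*$, every optimal solution of problem (2) is an optimal solution of problem (1).*

**Proof** Fix an optimal solution $\mathbf z^*$ of (1); one exists because $F_0$ takes finitely many values. Among the feasible points that are not optimal for (1), choose one point for each pattern that occurs. The chosen points form a finite set $\mathbb W$, on which $F_0>F_0(\mathbf z^*)$. By (B), there is $p^*\in(0,1]$ such that, for $0<p<p^*$,

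$$
F_p(\mathbf w)>F_p(\mathbf z^*)\qquad\text{for all }\mathbf w\in\mathbb W. \tag{4}
$$

Let $0<p<p^*$, and suppose that $\mathbf z$ is optimal for (2) but not for (1). Take $\mathbf w\in\mathbb W$ with the same pattern as $\mathbf z$, and put $\mathbf z':=\mathbf z+\varepsilon(\mathbf z-\mathbf w)$. For small $\varepsilon>0$, the point $\mathbf z'$ has this pattern too: an affine function $g_k$ that vanishes at $\mathbf z$ vanishes at $\mathbf w$, hence at $\mathbf z'$, and the other $g_k$ keep their signs by continuity. So $\mathbf z$, $\mathbf w$ and $\mathbf z'$ lie in a common $\mathbb T_i$. Since $\mathbf z=(\mathbf z'+\varepsilon\mathbf w)/(1+\varepsilon)$, we obtain

$$
F_p(\mathbf z)\ \ge\ \frac{F_p(\mathbf z')+\varepsilon F_p(\mathbf w)}{1+\varepsilon}\ >\ \frac{F_p(\mathbf z')+\varepsilon F_p(\mathbf z^*)}{1+\varepsilon}\ \ge\ F_p(\mathbf z),
$$

by (A), by (4) and by the optimality of $\mathbf z$, in that order. This is a contradiction. $\square$

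**Remark 3.1** Even when reduced to its essentials, the vertex proof has three steps:

1. Every bounded polyhedron is the convex hull of finitely many vertices.
2. By the equality case of Jensen's inequality for a strictly concave function, every minimizer shares its $\mathbf y$-block with a vertex.
3. One passes to the limit on this finite set of blocks.

The proof above keeps only the passage to the limit. The representation theorem and the equality case are replaced by one application of the definition of concavity.

Step 2 is in fact false under (3). Take $f(t;p)=\min\{t/p,1\}$ and the segment $\{\mathbf y\in[0,1]^2\mid y_1+y_2=3/2\}$. For every $p\le1/2$, all points of the segment are minimizers.

**Remark 3.2** The box constraints and the particular form of $F_p$ played no role. The proof applies word for word to any finite union $\mathbb T$ of polyhedra $\mathbb T_i$, bounded or not, and to any real-valued functions satisfying (A) and (B), provided that $F_0$ attains its minimum on $\mathbb T$.

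## 4 Several subclasses and their unbounded versions

By Remark 3.2, variables of either sign can be treated without auxiliary variables or a priori bounds.

**Theorem 4.1** *Let $\mathbb D\subseteq\mathbb R^n$ be a nonempty finite union of polyhedra, let $J\subseteq[n]$, and let $c_j>0$ for $j\in J$. Suppose that $f$ satisfies (3). Then there is $p^*\in(0,1]$ such that, whenever $0<p<p^*$, every minimizer of $\sum_{j\in J}f(c_j|z_j|;p)$ over $\mathbb D$ minimizes $\|\mathbf z_J\|_0$ over $\mathbb D$.*

**Proof** Let the sets $\mathbb T_i$ be the intersections of the given polyhedra with the closed orthants. On each of them, every $c_j|z_j|$ is linear and nonnegative. Hence $F_p(\mathbf z):=\sum_{j\in J}f(c_j|z_j|;p)$ and $F_0(\mathbf z):=\|\mathbf z_J\|_0$ satisfy (A) and (B). Since $F_0$ takes finitely many values, Remark 3.2 applies. $\square$

Theorems 4.1 and 4.4 of You et al. (2019) are direct instances of Theorem 3.1. We now recover their other applications, assuming throughout that the feasible sets are nonempty.

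### 4.1 Linear equalities and inequalities

Take $J=[n]$ and $c_j=1$, and let $\mathbb D$ be a polyhedron contained in $[-1,1]^n$. This gives Theorem 4.3 of You et al. (2019).

Their Theorem 4.2 is the case $\mathbb D=\{\mathbf z\mid\Phi\mathbf z=\mathbf b,\ \|\mathbf z\|_\infty\le r_0\}$, $J=[n]$ and $c_j=1/r_0$. Here $r_0>0$ is large enough for the box to contain a sparsest solution of $\Phi\mathbf z=\mathbf b$. Omitting the box and taking $c_j=1$ and $f(t;p)=t^p$ gives the equivalence theorem of Peng et al. (2015).

### 4.2 Absolute equalities and inequalities

The set $\{\mathbf z\mid|\Phi\mathbf z|=\mathbf b\}$ is a finite union of affine sets, obtained by choosing the signs of the entries of $\Phi\mathbf z$. The same choice of box and weights therefore gives Theorem 4.5 of You et al. (2019).

For their Theorem 4.6, let $\mathbf l<\mathbf u$ and take

$$
\mathbb D=\{\mathbf z\mid|\Phi\mathbf z|=\mathbf b,\ P\mathbf z\le\mathbf d,\ \mathbf l\le\mathbf z\le\mathbf u\},\qquad J=\{j\mid l_ju_j\le0\},\qquad c_j=\frac1{\max\{|l_j|,|u_j|\}}.
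$$

Entries outside $J$ never vanish on $\mathbb D$, so $\|\mathbf z_J\|_0$ and $\|\mathbf z\|_0$ have the same minimizers.

**Example 4.1** We follow the proof on Example 4.1 of You et al. (2019):

$$
\min\ \|\mathbf z\|_0\quad\text{s.t.}\quad|z_1-2z_2|=1,\quad 2z_1-z_2\le-1,\quad\|\mathbf z\|_\infty\le1 .
$$

The feasible set consists of the point $(-1,-1)$ and the segment from $\mathbf z^*=(-1,0)$ to $(-\frac13,\frac13)$. The only sparsest point is $\mathbf z^*$. The other points have three patterns, which belong to the open segment, its second endpoint and the isolated point. We may therefore choose

$$
\mathbb W=\left\{\left(-\tfrac12,\tfrac14\right),\ \left(-\tfrac13,\tfrac13\right),\ (-1,-1)\right\}.
$$

For $F_p(\mathbf z)=|z_1|^p+|z_2|^p$, condition (4) reads

$$
2^{-p}+4^{-p}>1,\qquad 2\cdot3^{-p}>1,\qquad 2>1 .
$$

By convexity of $t\mapsto t^{-p}$, we have $2^{-p}+4^{-p}\ge2\cdot3^{-p}$. Hence the three inequalities hold together exactly when $p<\ln2/\ln3$. This is the constant that You et al. (2019) found by solving the relaxation.

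## 5 Conclusions

We gave a self-contained proof of the theorem of You, Huang and Wang on nonconvex relaxation over a finite union of polytopes. It needs only concavity, pointwise convergence and the finiteness of the list of constraints. It therefore also covers unbounded feasible sets and relaxing functions that are not strictly concave. A valid constant $p^*$ is determined by the finitely many inequalities (4). These involve a sparsest solution and may be exponentially many, so the proof does not provide an efficient way to compute $p^*$.

## References

Where an arXiv identifier is given, statement numbers refer to the arXiv version.

- Fung GM, Mangasarian OL (2011) Equivalence of minimal $\ell_0$- and $\ell_p$-norm solutions of linear equalities, inequalities and linear programs for sufficiently small $p$. *J Optim Theory Appl* 151:1–10
- Le Thi HA, Pham Dinh T, Le HM, Vo XT (2015) DC approximation approaches for sparse optimization. *Eur J Oper Res* 244:26–46. arXiv:1407.0286
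- Natarajan BK (1995) Sparse approximate solutions to linear systems. *SIAM J Comput* 24:227–234
- Peng J, Yue S, Li H (2015) NP/CMP equivalence: a phenomenon hidden among sparsity models $\ell_0$ minimization and $\ell_p$ minimization for information processing. *IEEE Trans Inf Theory* 61:4028–4033
- Rinaldi F, Schoen F, Sciandrone M (2010) Concave programming for minimizing the zero-norm over polyhedral sets. *Comput Optim Appl* 46:467–486
- Rockafellar RT (1970) *Convex analysis*. Princeton University Press, Princeton
- Yang L, Chen X, Xiang S (2022) Sparse solutions of a class of constrained optimization problems. *Math Oper Res* 47. arXiv:1907.00880
- You G, Huang ZH, Wang Y (2017) A theoretical perspective of solving phaseless compressive sensing via its nonconvex relaxation. *Inf Sci* 415:254–268
- You G, Huang ZH, Wang Y (2019) The sparsest solution of the union of finite polytopes via its nonconvex relaxation. *Math Methods Oper Res* 89:485–507
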